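# A SHORT PROOF THAT UNCROSSING PROCESSES CAN BE MADE POLYNOMIAL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Karzanov showed that a weighted symmetric family of $m$ subsets of an $n$-element set can be made laminar by polynomially many uncrossing steps, for each of two types of steps. We give short self-contained proofs of both theorems. Within a cross-closed family, $4mn^2$ steps suffice for any weights. If an oracle divides the weight moved in each step, $O(mn^5\log(\|f\|+1))$ steps suffice for integer weights of total $\|f\|$. The main point is that a certain triple of sets can be uncrossed in two ways, at least one of which leaves no new intermediate set behind.

## 1. INTRODUCTION

Fix a set $V$ of $n$ elements, and write $\bar X:=V-X$. All families and weights below are symmetric, so we regard $X$ and $\bar X$ as the two *sides* of a single member. A set $Z$ *splits* $X$ if $X\cap Z$ and $X-Z$ are nonempty, and it *crosses* $X$ if it splits both $X$ and $\bar X$. Crossing is a symmetric relation. A family in which no two members cross is *laminar*.

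Crossing sets $X,Y$ have four *corners*, which form two pairs:
$$\{X-Y,\ Y-X\}\qquad\text{and}\qquad\{X\cap Y,\ X\cup Y\}.$$
Complementing $X$ or $Y$ interchanges the pairs. A family $\mathcal S$ is *cross-closed* if, along with any two crossing members, it contains at least one of these pairs. The sets defining $T$-cuts are a standard example.

Let $f$ be a nonnegative integer weight function on the subsets of $V$, and let $\mathcal F$ be its support, called the *current family*. An *uncrossing step* takes crossing $X,Y\in\mathcal F$ and subtracts $a:=\min\{f(X),f(Y)\}$ from both weights. It then adds $b$ to the weights of $X-Y$ and $Y-X$, and $a-b$ to those of $X\cap Y$ and $X\cup Y$. As in [K1], there are two types of steps.

*Type 1.* A cross-closed family $\mathcal S\supseteq\mathcal F$ is given. We choose $b\in\{0,a\}$ so that the pair $\{X',Y'\}$ receiving the weight lies in $\mathcal S$, and we write $X,Y\to X',Y'$.

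*Type 2.* After we have chosen $X$ and $Y$, an oracle dictates the integer $b$, $0\le b\le a$.

An *uncrossing process* is a sequence of steps that ends with a laminar current family. Let $m$ be the initial number of members of $\mathcal F$, and let $\|f\|$ be the total weight, which no step changes. We prove the two theorems of [K1] in the following form.

**Theorem 1.** *Whatever the oracle answers, one can conduct an uncrossing process with $O(mn^5\log(\|f\|+1))$ steps of type 2.*

**Theorem 2.** *For every cross-closed $\mathcal S\supseteq\mathcal F$, one can conduct an uncrossing process with at most $4mn^2$ steps of type 1.*

Both proofs are polynomial algorithms, with $\mathcal S$ given by a membership oracle. The second does not use the integrality of $f$.

**Remark.** Karzanov [K2] later treated Theorem 2 through an unweighted game, of a kind introduced in [HLST], in which an adversary decides which of $X,Y$ survives a step. He obtained $O(mn^4)$ steps. Hirai [H] obtained $O(mn^3)$ and extended the result to skew-supermodular functions. Rizhenko [R] reports $O(\max\{n^2,mn\})$ for the game; we know that paper only from its abstract. We claim neither a record bound nor a strategy for the game.

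Like [K1] and [H], we first reduce the problem to one set crossing a chain, here called a fan. This reduction (Lemma 2.1) is Karzanov's, and we give a short proof of it. The hard part in [K1] and [H] comes next. Their steps turn a fan into a union of two chains, so they need an induction over this larger class, with several parameters and with cases according to which sets survive. We never leave the class of fans. The double step (2) of Section 3 already occurs in both papers. Our contribution is to pair it with its mirror image (1) and let the weights choose between the two, so that every round simply deletes a member of the fan.

For Theorem 1, one greedy rule replaces the two cases and the recursion of [K1]. Counting crossing pairs is a classical device (cf. [HLST]), and a weighted count of the kind used here is applied to demands on a face of a planar graph in [Ku, Section 6].

We need three elementary facts. Let $\langle\mathcal G\rangle$ denote the smallest family that includes $\mathcal G$ and contains all four corners of each of its crossing pairs.

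(1.1) *If $\{X',Y'\}$ is one of the two pairs of corners of $X,Y$, then any set $Z$ crosses at most as many of $X',Y'$ as of $X,Y$.*

(1.2) *If no member of $\mathcal G$ splits (respectively, crosses) a set $U$, then no member of $\langle\mathcal G\rangle$ does.*

(1.3) *A laminar family has fewer than $2n$ members.*

In (1.1) we may assume that the pair is $\{X\cap Y,X\cup Y\}$. If $Z$ crosses both sets, it splits $X\cap Y$ and $\bar X\cap\bar Y$, and hence all of $X,Y,\bar X,\bar Y$. Suppose it crosses just one, say $X\cap Y$ (otherwise complement $X$ and $Y$). Then it splits $X$, $Y$ and $\bar X\cup\bar Y$. Since $\bar X$ and $\bar Y$ meet, it splits one of them, and so it crosses $X$ or $Y$.

Fact (1.2) is obvious for splitting, and follows from (1.1) for crossing. For (1.3), take the sides that avoid a fixed element. They are pairwise nested or disjoint. The nonempty ones, together with the $n-1$ singletons, form a forest with $n-1$ leaves in which every other node has at least two children.

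## 2. PROOF OF THEOREM 1

Let $\mathcal G$ be any family. A sequence of steps *settles* $\mathcal G$ if it turns the current family $\mathcal F$ into a subfamily of $(\mathcal F-\mathcal G)\cup\mathcal G'$ for some laminar $\mathcal G'\subseteq\langle\mathcal G\rangle$. We call $\mathcal G'$ a *replacement* of $\mathcal G$. A laminar family is settled by the empty sequence. By the definition, if we settle $\mathcal G$ and then settle $\mathcal G'\cup\mathcal K$ for some family $\mathcal K$, we have settled $\mathcal G\cup\mathcal K$.

A *fan* is a family $\{X,Y_1,\dots,Y_k\}$, $k\ge1$, in which every $Y_i$ crosses $X$ and, for a suitable choice of sides,
$$Y_1\subset Y_2\subset\dots\subset Y_k,\qquad X\cap Y_1=\dots=X\cap Y_k.$$
For a fan we put $P:=X\cap Y_1$ and $Q:=X-Y_1$. The following lemma serves for both types of steps.

**Lemma 2.1.** *The family $\mathcal F$ can be made laminar by settling at most $2mn$ fans in succession.*

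*Proof.* We show by induction on $|\mathcal L|$ that, for a laminar family $\mathcal L$ and any set $A$, at most $|\mathcal L|$ fans are needed to settle $\mathcal L\cup\{A\}$. In view of (1.3), the lemma then follows by taking each initial member of $\mathcal F$ in turn as $A$, with $\mathcal L$ the replacement of the members taken before it.

Let $\mathcal L\ne\emptyset$, and let $X$ be minimal among the nonempty sides of members of $\mathcal L$. No $Z\in\mathcal L$ splits $X$. Indeed, such a $Z$ could not also split $\bar X$, so $Z$ or $\bar Z$ would be a nonempty proper subset of $X$. Hence no member of $\mathcal L\cup\{A\}$ splits $P:=X\cap A$ or $Q:=X-A$. By induction, settle $(\mathcal L-\{X\})\cup\{A\}$, and let $\mathcal D$ be its replacement. It remains to settle $\mathcal D\cup\{X\}$ using one fan.

Let $Y_1,\dots,Y_k$ be the members of $\mathcal D$ that cross $X$. If there are none, we are done. By (1.2), $Y_i$ splits neither $P$ nor $Q$. So $P,Q\neq\emptyset$, and we can choose sides with $X\cap Y_i=P$. Any two of these sets contain $P$, avoid $Q$ and do not cross, so they are nested. Thus $\mathcal G:=\{X,Y_1,\dots,Y_k\}$ is a fan. Settle it, with replacement $\mathcal G'$. A member of $\mathcal D-\mathcal G$ crosses nothing in $\mathcal G$, and hence, by (1.2), nothing in $\mathcal G'$. Therefore $(\mathcal D-\mathcal G)\cup\mathcal G'$ is laminar, as required. □

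Theorem 1 is a consequence of Lemma 2.1 and the next lemma.

**Lemma 2.2.** *A fan $\mathcal G$ can be settled by $O(n^4\log(\|f\|+1))$ steps of type 2.*

*Proof.* Place $V$ on a circle, listing first $Q,\ P,\ Y_1-P,\ Y_2-Y_1,\dots,Y_k-Y_{k-1}$ and then the other elements. The members of $\mathcal G$ are arcs, and so are the corners of any two crossing arcs. Hence $\langle\mathcal G\rangle$ has at most $n^2$ members. Put
$$\Phi:=\sum\bigl(f(U)f(W):\ \{U,W\}\text{ is a crossing pair in }\langle\mathcal G\rangle\bigr).$$
While $\Phi>0$, apply a step to a pair $\{U,W\}$ giving the largest term, which is at least $\Phi/n^4$.

The step changes weights only on $U$, $W$ and their corners. Among these six sets the only crossing pair is $\{U,W\}$, and its term becomes zero. For any other $Z$, the total weight of the members of $\langle\mathcal G\rangle$ crossing $Z$ does not grow, by (1.1). So $\Phi$ drops by at least $\Phi/n^4$. Since $\Phi$ is an integer, initially at most $\|f\|^2$, it reaches zero within the stated number of steps. The members of $\langle\mathcal G\rangle$ with positive weight then form a replacement of $\mathcal G$. □

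## 3. PROOF OF THEOREM 2

All steps in this section are of type 1.

**Lemma 3.1.** *Let $\mathcal G=\{X,Y_1,\dots,Y_k\}$ be a fan contained in the current family. In at most two steps one can remove a member of $\mathcal G$ from the current family, in such a way that each new member of the resulting family lies in $\langle\mathcal G\rangle$ and crosses no member of $\mathcal G$.*

*Proof.* Call the sets $P$, $Q$, $Y_1-X$, $Y_{i+1}-Y_i$ $(1\le i<k)$ and $V-(X\cup Y_k)$ *cells*. No member of $\mathcal G$ splits a cell. So a cell crosses no member of $\mathcal G$ and, in particular, is not one of them. We shall use only sets of $\langle\mathcal G\rangle$, and leave only cells as new members.

Call $Y_i$ *good* if both $Q$ and $Y_i-X$ lie in $\mathcal S$, and *bad* otherwise. Since $\mathcal S$ is cross-closed, we are allowed the step
$$X,Y_i\to Q,\ Y_i-X\quad\text{if $Y_i$ is good},\qquad\quad X,Y_i\to P,\ X\cup Y_i\quad\text{if $Y_i$ is bad}.$$
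If $Y_1$ is good or $Y_k$ is bad, the corresponding step produces two cells, and we are done.

Otherwise there is an $i$ such that $Y:=Y_i$ is bad and $Y':=Y_{i+1}$ is good. Then $P$, $X\cup Y$, $Q$ and $Y'-X$ lie in $\mathcal S$, and consequently $Y-X$ does not. Let $R$ be the cell $Y'-Y$.

The sets $Y$ and $Y'-X$ cross: their differences are $P$ and $R$, their intersection is $Y-X$, and both avoid $Q$. As $Y-X\notin\mathcal S$, we get $R\in\mathcal S$. The sets $X\cup Y$ and $Y'$ also cross: their differences are $Q$ and $R$, their intersection is $Y$, and their union is $X\cup Y'\ne V$. Hence both of the following double steps are allowed:
$$X,\,Y\ \to\ P,\ X\cup Y\qquad\text{and then}\qquad X\cup Y,\ Y'\ \to\ Q,\,R; \tag{1}$$
$$X,\,Y'\ \to\ Q,\ Y'-X\qquad\text{and then}\qquad Y'-X,\ Y\ \to\ P,\,R. \tag{2}$$

*Begin with the lighter of $Y$ and $Y'$*; that is, use (1) if $f(Y)\le f(Y')$, and (2) otherwise. The first step removes a member of $\mathcal G$. It produces a cell and an intermediate set $M$, which is $X\cup Y$ in (1) and $Y'-X$ in (2). If $M$ already belonged to the current family, we stop here.

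If $M$ is new, its weight is at most the former weight of the lighter set. Its partner in the second step is the heavier set, whose weight has not changed. So the second step removes $M$, and it produces only cells. □

To settle a fan $\mathcal G$, apply Lemma 3.1 repeatedly, each time to the members of $\mathcal G$ that have had positive weight throughout. These form a fan until they become laminar, which takes at most $k<n$ rounds. By (1.2), a new member left by a round crosses nothing in the closure $\langle\cdot\rangle$ of the fan of that round. This closure contains the final survivors of $\mathcal G$, as well as all sets created in that round or later. Hence the survivors and the new members together form a laminar subfamily of $\langle\mathcal G\rangle$.

Thus every fan is settled in fewer than $2n$ steps, and Lemma 2.1 gives the bound $4mn^2$ of Theorem 2. □

**Remark 3.2.** The same argument yields the weighted theorem of Hirai [H, Theorem 2], with at most $4mn^2$ steps. There $\mathcal S$ is replaced by a symmetric real set function $p$. A step $U,W\to U',W'$ is allowed if its *gain* $p(U')+p(W')-p(U)-p(W)$ is nonnegative, and every crossing pair is assumed to have an allowed step.

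Let $\alpha_i$ and $\beta_i$ be the gains of $X,Y_i\to Q,Y_i-X$ and $X,Y_i\to P,X\cup Y_i$, and call $Y_i$ good if $\alpha_i\ge\beta_i$. Only the second steps of (1) and (2) need checking. The two double steps have the same total gain $\gamma$, and the assumption, applied to the pairs in their second steps, reads
$$\beta_i\le\max\{\gamma,\beta_{i+1}\},\qquad \alpha_{i+1}\le\max\{\gamma,\alpha_i\}.$$
We have $\alpha_i<\beta_i$ and $\beta_{i+1}\le\alpha_{i+1}$. Using the first displayed inequality if $\beta_i>\alpha_{i+1}$, and the second otherwise, we get $\gamma\ge\max\{\beta_i,\alpha_{i+1}\}$. So both second steps have nonnegative gain.
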